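# How Much Can Thinking Help? The Sharp Worst-Case Rate of Group-wise Descent on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective fine-tuning saves memory by updating one of $G$ parameter groups at a time and keeping no optimizer state for the others. The hope is that a good selection rule makes up for these restrictions. We determine what the best rule can achieve on convex quadratic losses with exact gradients.

Normalize the diagonal Hessian blocks to the identity, let $\mu$ be the Polyak–Łojasiewicz constant, and allow every step along a group gradient that does not increase the loss. For $G\ge3$, the number of steps needed to reduce the loss gap by a factor $\varepsilon$, in the worst case over all dimensions, is
$$(1+o(1))\,\frac{G-2}{4\mu}\,\log\frac1\varepsilon\qquad(\mu,\varepsilon\to0).$$
The lower bound holds even for a selector that knows the loss and plans all groups and step sizes in advance. The upper bound is attained by a rule that remembers one index: sample uniformly among the groups other than the last one, and over-relax. Thus the $\sqrt\mu$ rate that over-relaxation achieves with two groups is lost with three, under every ordering.

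For $G\ge4$, the greedy Gauss–Southwell oracle with any constant descent step size is, to leading order, at least four times slower than optimal in the worst case. The lower bound persists in polynomial dimension. For sufficiently large groups with flat directions, it extends to bounded Lipschitz nonlinear descent updates.

## 1. Introduction

Full fine-tuning (FT) stores gradients and optimizer states for all parameters. The Think–Touch paradigm (Low-cost Full Fine-tuning, 2026) avoids this cost. At each step it selects parameter groups (*think*) and updates only those groups (*touch*). Its analysis bounds the convergence rate by the gradient energy that the selected groups cover. The greedy rule maximizes this bound, so that paper treats it as an oracle and trains a bandit to imitate it.

Maximizing a guarantee does not identify the best rule, and it does not show whether any rule can match FT. We therefore ask:

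*What is the fastest rate that any selector can guarantee, and what must a selector know to attain it?*

For two groups the answer is classical. Alternating steps that nearly reflect through the group minimizer converge on quadratics at a rate of order $\sqrt\mu$ (Young, 1954). This is the rate of momentum methods, obtained without optimizer state. One might hope that careful selection preserves it for more groups.

The main observation is that a descent step is an average of the identity and a reflection. All iterates, under all selectors, therefore lie in the convex hull of finitely many products of reflections applied to the initial residual. These products are indexed by a tree. For two groups the tree is a line, and for three or more it branches. Branching lets us build one loss on which every product is equally slow.

Our contributions are as follows.

**(1) A lower bound for every selector.** For $G\ge3$ we construct a convex quadratic on which every sequence of group-gradient descent steps is slow (Theorem 4.2). We then reduce its dimension to a polynomial (Theorem 4.4) and extend the bound to bounded Lipschitz stateless descent updates (Theorem 4.5).

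**(2) An optimal selector.** On normalized convex quadratics, non-backtracking sampling matches the lower bound, including the leading constant (Corollary 5.2). On convex losses satisfying a restricted secant inequality, uniform sampling is asymptotically within a factor $G/(G-2)$ of optimal (Theorem 5.3).

**(3) Suboptimality of the greedy oracle.** For $G\ge4$ and any constant descent step size, its worst-case rate is asymptotically at most a quarter of the optimum (Theorem 5.4).

## 2. Preliminaries

**Groups and steps.** The parameters are $\theta=(\theta^{(1)},\dots,\theta^{(G)})$, and $\Delta_t=\mathcal L(\theta_t)-\min\mathcal L$ is the loss gap. A step with group $g$ and size $\omega$ is
$$\theta^{(g)}\leftarrow\theta^{(g)}-\omega\,\nabla_g\mathcal L(\theta).\tag{1}$$
The letters $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences.

**Quadratic losses.** The class $\mathcal Q(G,\mu)$ consists of convex quadratics, in any finite dimension, with three properties:

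- the minimum is attained;
- every diagonal Hessian block is the identity;
- every nonzero Hessian eigenvalue is at least $\mu$.

The last property is the Polyak–Łojasiewicz (PL) condition. Positive definite diagonal blocks can always be normalized by a change of variables within each group. Then $\omega=1$ is exact group minimization, and general $\omega$ is block over-relaxation.

**Residual form.** Every such loss can be written, up to an additive constant, as $\frac12\|y\|^2$. Here $y=\sum_gB_g(\theta^{(g)}-\theta_\star^{(g)})$, the point $\theta_\star$ is a minimizer, and $B_g^\top B_g=I$. Put $P_g=B_gB_g^\top$ and $\Sigma=\sum_gP_g$. Step (1) becomes
$$y^+=(I-\omega P_g)y,\qquad \|y^+\|^2=\|y\|^2-\omega(2-\omega)\|P_gy\|^2.\tag{2}$$
So a step along a nonzero group gradient avoids increasing the loss exactly when $\omega\in[0,2]$. We call such steps *descent steps*.

Conversely, any orthogonal projections $P_g$ with $\Sigma\succeq\mu I$ define a loss in $\mathcal Q(G,\mu)$, with any desired initial residual $y_0$. This is because $\Sigma$ and the Hessian have the same nonzero eigenvalues.

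**Convex losses.** The class $\mathcal C(G,\mu)$ consists of differentiable convex losses that attain their minimum, have $\nabla_g\mathcal L$ $1$-Lipschitz in $\theta^{(g)}$, and satisfy the restricted secant inequality
$$\langle\nabla\mathcal L(\theta),\theta-\bar\theta\rangle\ge\mu\|\theta-\bar\theta\|^2.\tag{3}$$
Here $\bar\theta$ is the minimizer nearest to $\theta$. This class contains $\mathcal Q(G,\mu)$ and all $\mu$-strongly convex losses with the stated smoothness.

## 3. Problem Formulation: Omniscient Selection

To measure the value of thinking, we give the selector unlimited information and computation.

**Definition 3.1 (Omniscient complexity).** Fix a step cap $\bar\omega\in[1,2]$. Let $T^\star_{\bar\omega}(G,\mu,\varepsilon)$ be the least $T$ with the following property. For every $\mathcal L\in\mathcal Q(G,\mu)$ and every $\theta_0$, *some* sequence of $T$ steps (1), with sizes in $[0,\bar\omega]$, gives $\Delta_T\le\varepsilon\Delta_0$.

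The cap $\bar\omega=1$ includes the update analyzed in the Think–Touch paper. The cap $\bar\omega=2$ includes all descent steps.

A lower bound on $T^\star$ applies to cyclic, random, greedy, bandit and learned selectors alike. It also allows an inner solver during each touch, if that solver moves in the span of the group gradients seen during the touch and finishes without increasing the loss. Such a solver stays on the line (1), because the diagonal block is the identity.

## 4. A Speed Limit for Every Selector

### 4.1. Intuitive Insights

The obstruction is already visible in distributed averaging, where convex updates cannot move mass quickly across a sparse cut (Narayanan, 2008). The next proposition translates that argument to our setting.

**Proposition 4.1 (A bottleneck).** Let $V=2(2^k-1)$ with $k\ge2$, and let $\mu=1/(2V)$. There are a $\mu$-strongly convex loss in $\mathcal Q(3,\mu)$ with $V-1$ variables and an initial point such that every $T$ descent steps satisfy $\sqrt{\Delta_T/\Delta_0}\ge1-8\mu T$.

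This example gives neither the right constant nor any dependence on the accuracy. The sharp construction places a slow direction at the root of a tree. Along a sequence of longest steps, each step moves a small part of the root coordinate into a branch. Later steps carry that part farther out, so it never helps to reduce the root coordinate again. Branching ensures that the tree itself creates no slower direction.

### 4.2. Theoretical Analysis

For $G\ge3$, $\bar\omega\in[1,2]$ and $0<\mu\le1/12$, define
$$\rho=1-\frac{\bar\omega\mu}{G-\bar\omega-4\mu}.\tag{4}$$

**Theorem 4.2 (Lower bound for omniscient selection).** For every $T\ge1$ there are a loss in $\mathcal Q(G,\mu)$ and an initial point with $\Delta_0>0$ such that every sequence of $T$ steps with sizes in $[0,\bar\omega]$ satisfies
$$\Delta_T\ge\rho^{2T}\Delta_0 .$$

**Remark 4.3 (Why two groups are different).** For a general parameter $\rho$, the construction certifies the PL constant $\mu'$ given by
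$$(G-1)\rho^2-\big(G-2+\bar\omega(1-\mu')\big)\rho+(\bar\omega-1)=0.$$
For $G=2$ this is Young's eigenvalue equation for over-relaxation. For small $\mu'$, its roots become complex before $\bar\omega$ reaches $2$. For $G\ge3$ and small $\mu'$, a real root near $1$ survives for every descent step size.

The dimension in Theorem 4.2 is exponential in $T$. Random subspaces give the same leading constant in polynomial dimension.

**Theorem 4.4 (Polynomial dimension).** Let $G\ge3$, $\bar\omega=2$, $T\ge1$ and $0<\delta\le\mu\le c_0$. Put $H=T+\lceil G/\mu\rceil$. There are a loss in $\mathcal Q(G,(1-C\mu)\mu)$, with groups of size $m\le CH^7\delta^{-2}\log G$, and an initial point with $\Delta_0=1/2$ such that every $T$ descent steps satisfy
$$\sqrt{\Delta_T/\Delta_0}\ge\rho^T-\delta .$$

Taking $\delta=\mu\sqrt\varepsilon$ gives dimension polynomial in $G$, $1/\mu$ and $1/\varepsilon$.

Practical optimizers transform the group gradient before applying it. To cover this, fix $\Gamma,\Lambda\ge1$ and a dictionary of at most $2^S$ maps $\phi$. Each map is $\Lambda$-Lipschitz and sends the unit ball of $\mathbb R^n$ into the ball of radius $\Gamma$. A *dictionary step* is
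$$\theta^{(g)}\leftarrow\theta^{(g)}+\eta\,\phi(\nabla_g\mathcal L(\theta)),\qquad|\eta|\le1.$$
The omniscient selector chooses $g$, $\eta$ and $\phi$. In effect, it sends $S$ bits of arbitrary advice to the update at every step.

**Theorem 4.5 (Nonlinear stateless updates).** In the setting of Theorem 4.4, suppose
$$n\ge C\Big(\frac{\Gamma T}{\delta}\Big)^2\Big(S+m\log\frac{(\Lambda+\Gamma)T}{\delta}\Big).$$
For every such dictionary there are a quadratic loss in $\mathcal C(G,(1-C\mu)\mu)$, with groups of size $n$, and an initial point with $\Delta_0=1/2$ such that the following holds. Every sequence of $T$ dictionary steps that never increases the loss satisfies
$$\sqrt{\Delta_T/\Delta_0}\ge\rho^T-2\delta .$$

## 5. A Non-backtracking Selector

### 5.1. The Selection Rule

Two consecutive reflections in the same group cancel. The following rule avoids this cancellation and uses no other information.

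**Algorithm 1 (Non-backtracking over-relaxation).**

1. Input a step size $\omega\in(0,2)$ and an arbitrary group $g_{-1}$.
2. For $t=0,1,\dots$, draw $g_t$ uniformly from the groups other than $g_{t-1}$.
3. Apply step (1) with group $g_t$ and size $\omega$.

### 5.2. Theoretical Guarantees

**Theorem 5.1 (Rate of Algorithm 1).** Let $G\ge3$, $0<\mu\le1$ and $\mathcal L\in\mathcal Q(G,\mu)$. Put
$$\beta=\frac{\omega}{G-\omega},\qquad\gamma=\frac{(G-1)^2\beta^2}{\omega(2-\omega)},\qquad c=\frac{2\beta\mu}{(1+\beta\sqrt\mu)^2+\gamma\mu}.$$
Then $\mathbb E\Delta_T\le4e^{-cT}\Delta_0$ for every $T\ge0$.

Combining this with Theorem 4.2 gives the main result.

**Corollary 5.2 (Sharp omniscient complexity).** For $G\ge3$, $\bar\omega\in[1,2]$, $0<\mu\le1/12$ and $0<\varepsilon<1$,
$$(1-7\mu)\,\frac{G-\bar\omega}{2\bar\omega\mu}\log\frac1\varepsilon\;\le\;T^\star_{\bar\omega}(G,\mu,\varepsilon)\;\le\;(1+C\sqrt\mu)\,\frac{G-\bar\omega}{2\bar\omega\mu}\log\frac4\varepsilon .$$
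Algorithm 1 with $\omega=\min\{\bar\omega,2-\sqrt\mu\}$ achieves $\mathbb E\Delta_T\le\varepsilon\Delta_0$ within the upper bound.

For comparison, conjugate gradients needs $O(\sqrt{G/\mu}\,\log(2/\varepsilon))$ full steps on this class. Hence, for fixed $G\ge3$, no selector lets group-wise descent match accelerated FT in the worst case.

### 5.3. Comparison with Uniform and Greedy Selection

**Theorem 5.3 (Uniform sampling on convex losses).** For $G\ge2$ and $\mathcal L\in\mathcal C(G,\mu)$, independent uniform sampling with step size $\omega\in(0,2)$ satisfies
$$\mathbb E\Delta_T\le8e^{-cT}\Delta_0,\qquad c=\frac{2\omega\mu}{G\big(1+2\omega\mu/(2-\omega)\big)}.$$

With $\omega=2-\sqrt\mu$ this gives $c=(1-O(\sqrt\mu))\,4\mu/G$. Since $\mathcal Q\subset\mathcal C$, no rule using descent steps improves on this worst-case rate by more than a factor $G/(G-2)$, asymptotically.

**Theorem 5.4 (The greedy oracle is suboptimal).** Let $G\ge4$, $0<\mu\le1/12$ and $\omega\in(0,2)$. There are a loss in $\mathcal Q(G,\mu)$ with scalar groups and an initial point with $\Delta_0>0$ on which the rule $g_t=\arg\max_g\|\nabla_g\mathcal L(\theta_t)\|$ has no ties and gives
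$$\Delta_T=\Big(1-\frac{\omega(2-\omega)\mu}{G-2}\Big)^T\Delta_0\qquad\text{for all }T.$$

Table 1 collects the results.

| Selector | Step size $1$ | Best descent step sizes |
|---|---|---|
| Greedy oracle | between $\frac1G$ and $\frac1{G-2}$ | between $\frac1G$ and $\frac1{G-2}$ |
| Uniform | $\frac2G$ | $\frac4G$ |
| Non-backtracking | $\frac2{G-1}$ | $\frac4{G-2}$ |
| Omniscient | $\frac2{G-1}$ | $\frac4{G-2}$ |

*Table 1. Worst-case decay exponent per step on $\mathcal Q(G,\mu)$, divided by $\mu$, as $\mu\to0$ with $G\ge4$. Larger is faster. The first three rows use a constant step size.*

## 6. Conclusion

We determined the leading-order worst-case complexity of group-wise descent on normalized convex quadratics, for every $G\ge3$. Remembering the last group attains it, and complete knowledge of the loss cannot improve it. Within the update models studied here, a worst-case speedup must therefore come from something other than selection. Candidates are persistent optimizer state, steps that increase the loss, and further structure in the task.

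## A. Related Work

**Over-relaxation and projections.** Young (1954) found the optimal relaxation parameter for consistently ordered systems, which include two-block systems. Fält and Giselsson (2017) treat two subspaces. For more blocks, Badea et al. (2012) and Oswald and Zhou (2017) give convergence bounds for cyclic and reordered sweeps. Tight orders are known for particular selection rules, including cyclic order (Sun and Ye, 2021) and random permutations (arXiv:2612.09654). We know of no earlier sharp rate that optimizes over all orderings and descent relaxations for three or more blocks.

**Adaptive selection.** Nutini et al. (2015) show that greedy selection can be much faster than uniform sampling when the $\ell_1$ geometry is favorable. Stich et al. (2017), Salehi et al. (2018) and the Think–Touch paper approximate it from partial information. Our results concern the worst case at a given PL constant, so they are consistent with such instance-dependent gains. Ma and Chen (2026) prove a complementary lower bound for full gradient descent with predetermined step sizes.

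**Sources of the techniques.** The following ideas are not ours.

- Proposition 4.1 is the sparse-cut argument for convex averaging (Narayanan, 2008).
- The function $\rho^{|w|}$ on reduced words is Haagerup's (1979) positive definite function. Realizing it by changing a tree representation only at the root follows Pytlik and Szwarc (1986).
- Non-backtracking is known to speed up random walks (Alon et al., 2007). Excluding the last row has been used in the Kaczmarz method (Yaniv et al., 2023).
- Theorem 5.3 applies the distance-plus-loss potential of Nesterov (2012) and Lu and Xiao (2015) with a general step size. Theorem 5.1 adds a correction for the last group.
- Hiding a problem in a random subspace, as in Theorem 4.5, is standard in oracle complexity (Woodworth and Srebro, 2016).

## B. More Discussions

**What the lower bounds do not cover.** They do not apply to steps that increase the loss, or to methods that carry full momentum vectors between touches. Accelerated coordinate descent (Nesterov, 2012) is such a method. We update one group per step, as in the Think–Touch analysis. Joint minimization over changing sets of several groups is not treated.

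**Singular Hessians.** The sharp instances satisfy the PL condition but are not strongly convex. For strongly convex losses we prove only the weaker Proposition 4.1.

**Non-quadratic losses.** On $\mathcal C(G,\mu)$ the optimal constant for descent steps lies between $4/G$ and $4/(G-2)$. We do not determine it within this interval.

## C. Lower Bounds

### C.1. Proof of Proposition 4.1

Join the roots of two complete binary trees, each with $V/2$ vertices. Color the edges with three colors so that adjacent edges differ. Give the edge $e=\{a,b\}$ the column $(e_a-e_b)/\sqrt2$ of $B$, and let the colors be the groups. Each group then has orthonormal columns. Let $y_0$ equal $+1$ on the left tree and $-1$ on the right tree. Its entries sum to zero, so it lies in the range of $B$.

**Step 1 (strong convexity).** Let $D_e$ be the subtree below $e$; for the joining edge, use the left tree. If $y=Bx$, then $|x_e|=\sqrt2\,|\sum_{v\in D_e}y_v|$. The sets $D_e$ containing a given vertex have total size at most $V$. Hence
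$$\|x\|^2\le2\sum_e|D_e|\sum_{v\in D_e}y_v^2\le2V\|Bx\|^2 .$$

**Step 2 (slow transport).** A descent step replaces the values at the ends of each selected edge by convex combinations with the same sum. So all entries stay in $[-1,1]$. The quantity $\langle y,y_0\rangle$ changes only through the joining edge, and by at most $4$ per step. Therefore $\|y_T\|/\|y_0\|\ge\langle y_T,y_0\rangle/V\ge1-4T/V$. ∎

### C.2. Reduction to reduced words

A *reduced word* is a finite string $w=g_k\cdots g_1$ of groups in which adjacent letters differ. Put
$$a=\bar\omega-1\in[0,1],\qquad R_g=I-\bar\omega P_g,\qquad R_w=R_{g_k}\cdots R_{g_1},\qquad R_\emptyset=I.$$

**Lemma C.1 (Convex hull).** After any $T$ steps with sizes in $[0,\bar\omega]$, the residual lies in the convex hull of $\{R_wy_0:\ w\text{ reduced},\ |w|\le T\}$.

*Proof.* The operator $I-\omega P_g$ is a convex combination of $I$ and $R_g$. Since $P_g$ is a projection, $R_g^2=(1-a)R_g+aI$. If $w$ does not begin with $g$, then $R_gR_w=R_{gw}$. If $w=gw'$, then $R_gR_w=(1-a)R_w+aR_{w'}$. Induction on $T$ completes the proof. ∎

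### C.3. Proof of Theorem 4.2

*Proof sketch.* Step 1 defines projections on a tree. Step 2 computes the root coordinate of every $R_wy_0$. Step 3 verifies the PL constant by summing one inequality over the edges.

**Step 1 (construction).** Take an orthonormal basis $\{e_w\}$ indexed by reduced words of length at most $T$. Set
$$p_\emptyset=\frac{1-\rho}{\bar\omega},\qquad p_w=\frac1{\bar\omega}\quad(w\ne\emptyset).$$
For each $g$ and each $w$ not beginning with $g$, define
$$u_{g,w}=\begin{cases}\sqrt{p_w}\,e_w-\sqrt{1-p_w}\,e_{gw},&|w|<T,\\ e_w,&|w|=T.\end{cases}$$
For fixed $g$, these are unit vectors with disjoint supports. So $P_g=\sum_wu_{g,w}u_{g,w}^\top$ is an orthogonal projection. Let $y_0=e_\emptyset$.

**Step 2 (the root coordinate).** Direct calculation gives $R_ge_\emptyset\in\rho e_\emptyset+\mathbb Re_g$. It also gives $R_ge_w=\sqrt a\,e_{gw}$ whenever $0<|w|<T$ and $w$ does not begin with $g$.

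By induction on $|w|\le T$, the vector $R_we_\emptyset-\rho^{|w|}e_\emptyset$ is supported on the nonempty prefixes of $w$. Indeed, all these prefixes begin with the first letter of $w$, and the next letter applied is different. Thus
$$\langle R_we_\emptyset,e_\emptyset\rangle=\rho^{|w|}.\tag{5}$$
Lemma C.1 now gives $\|y_T\|\ge\langle y_T,e_\emptyset\rangle\ge\rho^T$.

**Step 3 (the PL constant).** The denominator in (4) is at least $2/3$. So $\rho\ge1-3\mu\ge3/4$, and $1/\rho-1\le4\mu$. Put $h=((G-1)\rho-a)/\bar\omega$, which satisfies $0<h\le(G-1)\rho$.

For $p\in[0,1]$ and real $s,t$, Cauchy–Schwarz gives
$$(\sqrt p\,s-\sqrt{1-p}\,t)^2\ \ge\ \frac{ph}{h+1-p}\,s^2-ht^2.\tag{6}$$
The coefficient of $s^2$ equals $\frac{h}{(G-1)\rho}$ when $p=1/\bar\omega$. It equals $\frac{(1-\rho)h}{G\rho}$ when $p=p_\emptyset$.

Apply (6) to each term of $y^\top\Sigma y=\sum_{g,w}\langle u_{g,w},y\rangle^2$ with $|w|<T$. For $|w|=T$, use $y_w^2\ge\frac h{(G-1)\rho}y_w^2$.

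The root receives $G$ positive contributions, with total coefficient $(1-\rho)h/\rho$. Every other word receives $G-1$ positive contributions and one contribution $-h$. Its total coefficient is $h/\rho-h$, which is the same number. Therefore
$$\Sigma\ \succeq\ \frac{1-\rho}{\bar\omega}\Big(G-1-\frac a\rho\Big)I\ \succeq\ \frac{1-\rho}{\bar\omega}\,(G-\bar\omega-4\mu)\,I=\mu I.\qquad∎$$

### C.4. Proof of Theorem 4.4

We use two standard facts.

**(F1)** Project a uniform unit vector in $\mathbb R^N$ onto a fixed $k$-dimensional subspace. The length differs from $\sqrt{k/N}$ by more than $t$ with probability at most $Ce^{-c_0Nt^2}$ (Vershynin, 2018, Section 5.3).

**(F2)** For $k\le N$, the singular values of a standard Gaussian $N\times k$ matrix lie in $[\sqrt N-\sqrt k-t,\ \sqrt N+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

*Proof sketch.* We replace the tree by random reflections and recover (5) approximately. Comparing one moment of $\Sigma$ with the tree then gives the PL constant.

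**Step 1 (construction).** Put $\xi=\delta/(2H^3)$. Let $d$ be the least even integer above $CH\xi^{-2}\log G$, with $C$ large. Independently for each $g$, choose a uniformly random rank-$d/2$ projection $\Pi_g$ on $\mathbb R^d$ and a uniform unit vector $e_g$ in its range. Put $\sigma_g=I-2\Pi_g$.

On $\mathbb Re_0\oplus\mathbb R^d$, set $y_0=e_0$ and define
$$p=\frac{1-\rho}2,\qquad u_g=\sqrt p\,e_0-\sqrt{1-p}\,e_g,\qquad P_g=\Pi_g-e_ge_g^\top+u_gu_g^\top.$$
Each $P_g$ is a projection of rank $m=d/2$. With $s=2\sqrt{p(1-p)}\le1$, we have
$$R_ge_0=\rho e_0+se_g,\qquad\|R_gv-\sigma_gv\|\le2|\langle v,e_g\rangle|\quad(v\in\mathbb R^d).\tag{7}$$

**Step 2 (near-orthogonality).** We show that, with probability at least $3/4$,
$$|\langle e_{g_k},\ \sigma_{g_{k-1}}\cdots\sigma_{g_1}e_{g_0}\rangle|\le2H\xi\tag{8}$$
for all $1\le k\le H$ and all sequences with distinct adjacent indices.

Fix a sequence. Reveal all the $e_g$, and then reveal $v_0=e_{g_0}$ and $v_l=\sigma_{g_l}v_{l-1}$ in order. Define
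$$K_0=\operatorname{span}\{e_g:g\ne g_0\},\qquad K_l=\operatorname{span}\{e_1,\dots,e_G,v_0,\dots,v_{l-1}\}\quad(l\ge1).$$
Let $\epsilon_l$ be the length of the projection of $v_l$ onto $K_l$. By (F1), $\epsilon_0\le\xi$ except with probability $Ce^{-c_0d\xi^2}$.

Consider the next index $g=g_{l+1}$. What has been revealed about $\sigma_g$ is its restriction to the invariant subspace
$$F=\operatorname{span}\big(\{e_g\}\cup\{v_{j-1},v_j:\ 1\le j\le l,\ g_j=g\}\big).$$
Since $g\ne g_l$, we have $F\subseteq K_l$. Conditionally, $\sigma_g$ on $F^\perp$ is a uniformly rotated reflection whose trace has absolute value at most $\dim F\le2H+1$.

Write $v_l=v'+v''$ with $v'\in F$ and $v''\perp F$. Then $\|\sigma_gv'\|\le\epsilon_l$. If $v''\ne0$, then
$$\sigma_gv''=b\,v''+\sqrt{1-b^2}\,\|v''\|\,\zeta .$$
Here $\zeta$ is a uniform unit vector orthogonal to $F$ and $v''$. The number $(1-b)/2$ is distributed as the squared projection of a uniform unit vector of $F^\perp$ onto a subspace of dimension $\frac12\dim F^\perp+O(H)$.

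By (F1), both $|b|$ and the length of the projection of $\zeta$ onto $K_{l+1}$ are at most $\xi$, except with probability $Ce^{-c_0d\xi^2}$. In that case $\epsilon_{l+1}\le\epsilon_l+2\xi$. Since $e_{g_k}\in K_{k-1}$, this gives (8). A union bound over the steps and the at most $G^{H+1}$ sequences proves the claim.

**Step 3 (approximate root coordinate).** For a reduced word $g_k\cdots g_1$ with $k\le H$, define $z_0=0$ and
$$z_{l+1}=\sigma_{g_{l+1}}z_l+s\rho^le_{g_{l+1}}.$$
By (8), $|\langle z_l,e_{g_{l+1}}\rangle|\le2lH\xi$. By (7), the isometry $R_{g_{l+1}}$ maps $\rho^le_0+z_l$ to within $4lH\xi$ of $\rho^{l+1}e_0+z_{l+1}$. Summing these errors gives
$$|\langle R_we_0,e_0\rangle-\rho^{|w|}|\le2H^3\xi=\delta\qquad(|w|\le H).\tag{9}$$
Lemma C.1 yields $\|y_T\|\ge\rho^T-\delta$.

**Step 4 (directions orthogonal to $e_0$ are fast).** Realize $\Pi_g$ as the projection onto the columns of a Gaussian $d\times d/2$ matrix $Z_g$. Then $\Pi_g\succeq Z_gZ_g^\top/\|Z_g\|^2$. By (F2), with probability at least $3/4$,
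$$\|Z_g\|^2\le3d\quad(g\le3),\qquad\sum_{g\le3}Z_gZ_g^\top\succeq0.045\,d\,I.$$
Fix a realization satisfying these bounds and (8). Since $p\le1/8$,
$$v^\top\Sigma v\ \ge\ (1-p)\sum_gv^\top\Pi_gv\ \ge\ \|v\|^2/100\qquad(v\in\mathbb R^d).$$

**Step 5 (the smallest eigenvalue).** Suppose $\lambda=\lambda_{\min}(\Sigma)<\mu$, with unit eigenvector $te_0+v$, where $v\in\mathbb R^d$. We have $e_0^\top\Sigma e_0=Gp\le5\mu$. Hence
$$\|v\|/10\le\|\Sigma^{1/2}v\|\le\sqrt\lambda+\sqrt{5\mu},$$
so $t^2\ge1-C\mu$.

Let $k=\lceil G/\mu\rceil$ and $W=I-\Sigma/G=\frac12I+\frac1{2G}\sum_gR_g$. Then $W\succeq0$. Using $R_g^2=I$, the power $W^k$ is an average of operators $R_w$, with weights that do not depend on the instance.

By (5) and (9), $\langle W^ke_0,e_0\rangle$ is within $\delta$ of its value for the depth-$H$ tree of Section C.3. That value is at most $(1-\mu/G)^k$. Since $(1-\mu/G)^k\ge1/4$,
$$(1-C\mu)(1-\lambda/G)^k\le\langle W^ke_0,e_0\rangle\le(1+4\delta)(1-\mu/G)^k.$$
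Taking logarithms and using $\delta\le\mu$ gives $k(\mu-\lambda)/G\le C\mu$. Thus $\lambda\ge(1-C\mu)\mu$. ∎

### C.5. Proof of Theorem 4.5

**Step 1 (embedding).** Let $\mathcal L_0$ be the loss of Theorem 4.4. Let $U$ be a uniformly random $n\times m$ matrix with orthonormal columns, and set
$$\mathcal L(\theta)=\mathcal L_0(U^\top\theta^{(1)},\dots,U^\top\theta^{(G)}).$$
This preserves group smoothness and the nonzero Hessian eigenvalues. Start with the same residual $y_0$. The group gradient is $Uv$, where $v=B_g^\top y$. As long as the loss has not increased, $\|v\|\le1$.

**Step 2 (every update is nearly a gradient step).** Put $\alpha=\delta/(2T)$ and $\xi=\alpha^2/(\Lambda+2\Gamma)$. Fix a $\xi$-net of the unit ball of $\mathbb R^m$ with at most $(3/\xi)^m$ points.

Take a nonzero net point $v'$ and a map $\phi$. Conditionally on $Uv'$, the image under $U$ of $(v')^\perp$ is a uniform $(m-1)$-dimensional subspace of $(Uv')^\perp$. By (F1),
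$$\operatorname{dist}\big(U^\top\phi(Uv'),\ \mathbb Rv'\big)\le\alpha$$
except with probability $Ce^{-c_0n\alpha^2/\Gamma^2}$. By the assumption on $n$ and a union bound, some $U$ satisfies this for all nonzero net points and all maps. Fix that $U$.

If $\alpha\le\|v\|\le1$ and $v'$ is the nearest net point, their unit vectors differ by at most $2\xi/\alpha$. Hence
$$\operatorname{dist}\big(U^\top\phi(Uv),\ \mathbb Rv\big)\le\alpha+\Lambda\xi+2\Gamma\xi/\alpha\le2\alpha.\tag{10}$$

**Step 3 (errors add).** A dictionary step changes $y$ by $B_gh$, where $h=\eta\,U^\top\phi(Uv)$. The loss does not increase exactly when $\|v+h\|\le\|v\|$. If $v=0$, this forces $h=0$. Otherwise write $h=-\omega v+e$ with $e\perp v$. Then
$$(1-\omega)^2\|v\|^2+\|e\|^2\le\|v\|^2 .$$
So $\omega\in[0,2]$ and $\|e\|\le\|v\|$. Together with (10), this gives $\|e\|\le2\alpha$ in all cases.

Thus $y^+=(I-\omega P_g)y+B_ge$. Each $I-\omega P_g$ is a contraction, so $y_T$ is within $2\alpha T=\delta$ of a residual reached by $T$ descent steps. Theorem 4.4 completes the proof. ∎

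## D. Upper Bounds

### D.1. From a potential to the loss

**Lemma D.1.** Let $\Delta_t\ge0$ be nonincreasing, let $\Phi_t\ge0$, and let $\Delta_0,\Phi_0$ be deterministic. Suppose that, for some $c\in(0,1]$ and $b>0$,
$$\mathbb E\Phi_{t+1}\le(1-c)\,\mathbb E\Phi_t,\qquad\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-b\,\mathbb E\Delta_t.$$
Then $\mathbb E\Delta_T\le4e^{-cT}\max\{\Delta_0,\ c\Phi_0/b\}$.

*Proof.* Let $k=\lceil1/c\rceil$. If $T<k$, then $cT<1$ and monotonicity suffices. Otherwise, sum the second inequality over the last $k$ steps:
$$bk\,\mathbb E\Delta_T\le\mathbb E\Phi_{T-k}\le e^{-c(T-k)}\Phi_0.$$
Since $ck\in[1,2]$, we have $e^{ck}/(ck)\le4$. ∎

### D.2. Proof of Theorem 5.1

*Proof sketch.*  Excluding the last group biases the expected step. We remove the bias by shifting the iterate along the gradient of that group. The decrease of the loss then pays for the variance.

Let $A$ be the Hessian, $x=\theta_t-\theta_\star$, $r=Ax$ and $q=x^\top Ax=2\Delta_t$. Write $r_g$ for $r$ with all other groups set to zero. Let $|v|$ be the length of the projection of $v$ onto the range of $A$. Let $j=g_{t-1}$ and $i=g_t$. Primes denote values after the step, and expectations in Steps 1 and 2 are conditional on the past.

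**Step 1 (the corrected iterate).** Define $z=x+\beta r_j$. The diagonal blocks are identities, so $x'=x-\omega r_i$ and $r'_i=(1-\omega)r_i$. Since $\omega+\beta(\omega-1)=(G-1)\beta$,
$$z'-z=-(G-1)\beta\,r_i-\beta\,r_j,\qquad\mathbb E[z'-z]=-\beta r.$$
The vector $r$ lies in the range of $A$. Also $\langle z,r\rangle=q+\beta\|r_j\|^2$ and $r_i\perp r_j$. Therefore
$$\begin{aligned}\mathbb E|z'|^2&\le|z|^2-2\beta\big(q+\beta\|r_j\|^2\big)+(G-1)^2\beta^2\,\mathbb E\|r_i\|^2+\beta^2\|r_j\|^2\\&\le|z|^2-2\beta q+(G-1)^2\beta^2\,\mathbb E\|r_i\|^2.\end{aligned}$$

**Step 2 (the potential).** By (2), $q'=q-\omega(2-\omega)\|r_i\|^2$. So $\Phi=|z|^2+\gamma q$ satisfies
$$\mathbb E\Phi'\le\Phi-2\beta q.$$

**Step 3 (contraction).** We have $|x|\le\sqrt{q/\mu}$ and $\|r_j\|=\|P_jy\|\le\sqrt q$. Hence $\Phi\le Kq$, where $K=(\mu^{-1/2}+\beta)^2+\gamma$. Note that $c=2\beta/K\le1$. Apply Lemma D.1 with $b=4\beta$, for which $c\Phi_0/b\le\Delta_0$. ∎

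### D.3. Proof of Corollary 5.2

Theorem 4.2 requires $\rho^{2T^\star}\le\varepsilon$. Since $-\log\rho\le(1-\rho)/\rho$,
$$T^\star\ \ge\ \rho\,\frac{G-\bar\omega-4\mu}{2\bar\omega\mu}\log\frac1\varepsilon\ \ge\ (1-3\mu)(1-4\mu)\,\frac{G-\bar\omega}{2\bar\omega\mu}\log\frac1\varepsilon .$$

For the upper bound, take $\omega=\min\{\bar\omega,2-\sqrt\mu\}\ge1$. Then $\beta\le2$, $(G-1)\beta\le4$ and $\gamma\le16/\sqrt\mu$. Also $1/\beta\le(1+C\sqrt\mu)(G-\bar\omega)/\bar\omega$. Hence
$$\frac1c\le(1+C\sqrt\mu)\,\frac{G-\bar\omega}{2\bar\omega\mu}.$$
Theorem 5.1 gives $\mathbb E\Delta_T\le\varepsilon\Delta_0$ at $T=\lceil c^{-1}\log(4/\varepsilon)\rceil$. Some realization therefore achieves $\Delta_T\le\varepsilon\Delta_0$. The rounding is absorbed into $C$. ∎

### D.4. Proof of Theorem 5.3

Put
$$\gamma=\frac{2\omega}{2-\omega},\qquad\Phi_t=\|\theta_t-\bar\theta_t\|^2+\gamma\Delta_t,\qquad D_t=\langle\nabla\mathcal L(\theta_t),\theta_t-\bar\theta_t\rangle.$$
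By group smoothness, a step lowers the loss by at least $\frac12\omega(2-\omega)\|\nabla_g\mathcal L\|^2$. After multiplication by $\gamma$, this cancels the term $\omega^2\|\nabla_g\mathcal L\|^2$ in the expansion of $\|\theta_{t+1}-\bar\theta_t\|^2$. Thus
$$\mathbb E[\Phi_{t+1}\mid\theta_t]\le\Phi_t-\frac{2\omega}G\,D_t.$$

Convexity gives $D_t\ge\Delta_t$. With (3), this yields $\Phi_t\le(1/\mu+\gamma)D_t$. Integrating (3) along the segment from $\bar\theta_0$ to $\theta_0$ gives $\Delta_0\ge\frac\mu2\|\theta_0-\bar\theta_0\|^2$.

Apply Lemma D.1 with $b=2\omega/G$ and $c=b/(1/\mu+\gamma)\le1$. Here $c\Phi_0/b\le2\Delta_0$. ∎

## E. The Greedy Oracle

### E.1. Proof of Theorem 5.4

*Proof sketch.* Two groups trap the greedy rule in a zigzag. The other groups have slightly smaller gradients. They raise the PL constant but are never selected.

**Step 1 (the zigzag).** Put $r^2=\mu/(G-2)$ and $\lambda^2=1-\omega(2-\omega)r^2$, with $r,\lambda>0$. Choose unit vectors $y_0,u_1$ in a plane with $\langle u_1,y_0\rangle=r$. Then $y_1=y_0-\omega ru_1$ has length $\lambda$ and is not parallel to $y_0$.

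Choose axes so that $y_0=(\cos\psi,\sin\psi)$ and $y_1=\lambda(\cos\psi,-\sin\psi)$, with $0<\psi<\pi/2$. Then $u_1=(s,t)$, where
$$s=\frac{(1-\lambda)\cos\psi}{\omega r}>0,\qquad t=\frac{(1+\lambda)\sin\psi}{\omega r}>0.$$
Put $u_2=(s,-t)$. Then $|\langle u_2,y_0\rangle|<s\cos\psi+t\sin\psi=r$.

**Step 2 (the other groups).** Append $G-3$ coordinates. Let $v_3,\dots,v_G\in\mathbb R^{G-3}$ be the unit vertices of a regular simplex, so that
$$\sum_gv_g=0,\qquad\sum_gv_gv_g^\top=\frac{G-2}{G-3}I.$$
Put $u_g=(r,0,\sqrt{1-r^2}\,v_g)$ for $g\ge3$, and $P_g=u_gu_g^\top$ for all $g$.

For $g\ge3$ we have $|\langle u_g,y_0\rangle|=r\cos\psi<r$. So the greedy rule selects group 1 and reaches $y_1$. Reflecting the second coordinate exchanges $u_1$ and $u_2$, fixes the other $u_g$, and maps $y_0$ to $y_1/\lambda$. The rule therefore alternates between groups 1 and 2 forever, and $\|y_T\|=\lambda^T$.

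**Step 3 (the PL constant).** The matrix $\Sigma$ is diagonal, with entries
$$2s^2+(G-2)r^2,\qquad2t^2,\qquad\frac{G-2}{G-3}(1-r^2).$$
We have $s\le(1-\lambda^2)/(\omega r)\le2r$ and $r^2\le1/24$. So all three entries are at least $\mu$. ∎

### E.2. The remaining entries of Table 1

For the greedy rule, $\max_g\|P_gy\|^2\ge\mu\|y\|^2/G$. By (2), its exponent is at least $\omega(2-\omega)\mu/G$.

For uniform sampling, take two unit vectors with inner product $1-\mu$, and let all other groups be orthogonal to them and to each other. Start at the eigenvector of $\Sigma$ with eigenvalue $\mu$. Then $\mathbb Ey_T=(1-\omega\mu/G)^Ty_0$, so $\mathbb E\Delta_T\ge(1-\omega\mu/G)^{2T}\Delta_0$. This matches Theorem 5.3 to leading order.
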